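# Cumulants of disjoint cycles in the eigenbasis of a deformed GUE Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fourth axiom of Bernard and Hruza for structured random matrices requires the cumulant of $n$ entries forming $r$ disjoint cycles to scale as $N^{2-r-n}$. We prove this bound, for all $r$ and $n$ and up to a factor $N^\varepsilon$, for bounded deterministic observables in the eigenbasis of $H_0+\mathrm{GUE}$, with cumulants taken conditionally on the spectrum. The deformation $H_0$ is bounded and satisfies a one-cut regularity condition, but it need not be small. The result holds with high probability for individual eigenvectors, up to the spectral edges, and the rescaled cumulants are smooth deterministic functions of the energies up to $N^{-1+\varepsilon}$. This is a multi-trace form of eigenstate thermalization. It is not universal: a permutation invariant Wigner matrix with finite moments can obey the same bound only if its off-diagonal entries are Gaussian.

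---

Bernard and Hruza [1,2] describe structured random matrices by four axioms: (i) invariance under conjugation by diagonal unitaries, (ii) the scaling $N^{1-n}$ for the cumulant of $n$ entries arranged in a cycle, (iii) continuity of these rescaled cumulants in the indices, and (iv) the scaling $N^{2-r-n}$ when the entries form $r$ disjoint cycles. The examples for which [2] can quote a proof of (iv), such as [3], are rotationally invariant and so have no structure.

A natural candidate with structure is an observable written in the eigenbasis of a chaotic Hamiltonian. There, (ii) and (iii) are the "full" eigenstate thermalization hypothesis (ETH) of Foini and Kurchan [4,5], which is motivated by an assumed invariance under rotations among nearby levels. Refinements under this assumption are studied in [6], and a multi-trace extension of ETH has been proposed in [7].

In this note we obtain the whole hierarchy (iv) in a model of Deutsch's type [8], a deterministic Hamiltonian plus a GUE matrix. The closest rigorous results concern the size of the entries and their Gaussian fluctuations, for Wigner matrices [9,10] and for deformed or correlated ones [11,12,13]. They see a cumulant of order $n$ at about the scale $N^{-n/2}$, whereas (iv) asks for $N^{2-2n}$ in the case of $n$ distinct diagonal entries.

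We write $\langle\cdot\rangle=N^{-1}\mathrm{tr}(\cdot)$.

**Definition (The ensemble).** *Let $H=H_0+W$, where $W$ is a GUE matrix with $\mathbb E[W_{ij}W_{kl}]=N^{-1}\delta_{il}\delta_{jk}$ and $H_0$ is deterministic and hermitian. Let $\mathcal I$ be the convex hull of the spectrum of $H_0$. We assume that, for some $c_0>0$ independent of $N$,*
$$\|H_0\|\le c_0^{-1},\qquad \langle|H_0-w|^{-2}\rangle\ge1\quad\text{for all }w\in\mathbb C\text{ with }\mathrm{dist}(w,\mathcal I)\le c_0.\tag{1}$$
*Write $H=U\Lambda U^\dagger$, with eigenvalues $\lambda_1<\dots<\lambda_N$ and independent uniform phases for the eigenvectors. To deterministic matrices $A_a$ we associate $M^a=U^\dagger A_aU$, and we set $B=U^\dagger H_0U$. Expectations and cumulants conditional on $\Lambda$ are denoted by $\mathbb E_\Lambda$ and $C_n^\Lambda$.*

Condition (1) is a finite $N$ variant of the one in [17]. It holds, for instance, if the eigenvalues of $H_0$ are the quantiles of a density bounded below on an interval of any fixed length. So $W$ may be an arbitrarily weak fixed perturbation of $H_0$. Given $\Lambda$, the matrix $U$ has the Harish-Chandra–Itzykson–Zuber law
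$$Z(\Lambda)^{-1}e^{N\mathrm{tr}(\Lambda B)}\,dU.\tag{2}$$

"With high probability" means with probability at least $1-N^{-D}$, for every $D$ and large $N$. We write $X\prec Y$ or $X=O_\prec(Y)$ if, for every $\varepsilon>0$, $|X|\le N^\varepsilon Y$ with high probability, uniformly in the deterministic data. The number of cycles of a permutation $\sigma$ is $\#\sigma$.

**Proposition 1 (Disjoint cycles).** *Assume (1), fix $n$, and let $\|A_1\|,\dots,\|A_n\|\le1$. There are deterministic, $N$-dependent functions $g_\sigma$ on $\mathbb R^n$, $\sigma\in S_n$, with $\|g_\sigma\|_{C^k}\prec1$ for every $k$, such that for all indices*
$$C_n^\Lambda[M^1_{i_1j_1},\dots,M^n_{i_nj_n}]=\sum_{\sigma:\ j_a=i_{\sigma(a)}\,\forall a}N^{2-\#\sigma-n}\Big(g_\sigma(\lambda_{i_1},\dots,\lambda_{i_n})+O_\prec(N^{-1})\Big).\tag{3}$$
*In particular, if the entries form $r$ cycles, no two of which share an index, the cumulant is $O_\prec(N^{2-r-n})$.*

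Axiom (i) is immediate from (2). Eq. (3) gives the other three up to $N^\varepsilon$, with the understanding that at coinciding indices all compatible $\sigma$ contribute, as they already do for invariant ensembles. The energies need not be separated, and the observables need not commute with $H_0$. The case $r=1$ is the Foini–Kurchan ansatz; our concern is the dependence on $r$. The exponent cannot be improved in general, since for $H_0=0$ the $g_\sigma$ are, to leading order, the higher order free cumulants of [3].

The main step is a statement about traces. Let $G(z)=(H-z)^{-1}$. A *word* is a product $A_0G(z_1)A_1\cdots G(z_k)A_k$ with $k$ fixed, $A_a$ deterministic, $\|A_a\|\le1$, and $z_a$ in a fixed bounded set.

**Proposition 2 (Traces at fixed spectrum).** *Assume (1). Let $X_1,\dots,X_r$ be traces of words in which all $|\mathrm{Im}\,z_a|\ge y$, with $0<y\le1$, and let $\kappa=C_r^\Lambda[X_1,\dots,X_r]$. For all $p\ge1$ and $\varepsilon>0$ there is $C$ such that*
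$$\|\kappa\|_{L^p}\le CN^{2-r+\varepsilon}y^{-C},\qquad\|\kappa-\mathbb E\kappa\|_{L^p}\le CN^{1-r+\varepsilon}y^{-C}.$$

For normalized traces this is the scaling $N^{2-2r}$ discussed in [2]. For unitary integrals such as (2), the expansions of [14,15,16] require a small coupling. Here the coupling is not small, but $\Lambda$ is a typical spectrum of $H$.

Unlike the usual ETH bound [9], the hierarchy (iv) detects the law of the entries.

**Proposition 3 (Non-universality).** *Let $H$ be a Wigner matrix with independent entries $H_{ij}$, $i\le j$. Suppose that $\sqrt NH_{ij}$, $i<j$, are copies of a fixed centered variable $\chi\overset d=\bar\chi$, that $\sqrt NH_{ii}$ are copies of a fixed real variable, and that all moments are finite. Suppose that for every $n$ and every deterministic hermitian $A$ with $\|A\|\le1$, the matrix $M=U^\dagger AU$ satisfies*
$$C_n^\Lambda[M_{i_1i_1},\dots,M_{i_ni_n}]\prec N^{2-r-n},$$
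*where $r$ is the number of distinct indices. Then $\chi$ is Gaussian.*

*Proof.* The argument has two parts. First, a Ward identity expresses divided differences of a cumulant, with respect to an energy, as longer cumulants. A bootstrap then shows that cumulants of entries are smooth on almost macroscopic scales, so they can be recovered from cumulants of traces to any polynomial precision. Second, this smoothness implies that conditioning on $\Lambda$ only involves $N^\delta$ linear statistics. After these are projected out, Gaussian integration by parts produces the powers of $N$ in Proposition 2.

Polynomially many bounds $\prec$ hold simultaneously. For variables with polynomially bounded moments, a bound $X\prec N^\theta$ passes to $L^p$ norms and to conditional moments. We use both facts freely.

**Graphical representation.** We draw $M^a_{i_aj_a}$ as an edge from $i_a$ to $j_a$ labelled by $A_a$, and we also allow the label $H_0$. For the resulting graph $\Gamma$, let $C[\Gamma]$ be the conditional cumulant of its edges. Call $\sigma$ *compatible* if $j_a=i_{\sigma(a)}$ for all $a$. If there is no compatible $\sigma$, then $C[\Gamma]=0$ by phase invariance, and we discard such graphs.

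Let $\bar r(\Gamma)$ be the largest number of cycles of a compatible permutation. It is at least the number of diagonal entries in $\Gamma$. It does not increase when a vertex is split, or when an edge is subdivided by new vertices.

**Cumulant formulas.** For a partition $\gamma=\{\gamma_1,\dots,\gamma_r\}$ of $\{1,\dots,n\}$, the Leonov–Shiryaev formula [18] reads
$$C_r\Big[\prod_{a\in\gamma_1}X_a,\dots,\prod_{a\in\gamma_r}X_a\Big]=\sum_{\pi\vee\gamma=1_n}\ \prod_{b\in\pi}C_{|b|}[X_a:a\in b].\tag{4}$$
Suppose that $i_1,\dots,i_n$ are distinct and $\gamma$ is the partition of $\Gamma$ into cycles. A non-zero block must be a union of cycles, so only $\pi=1_n$ contributes. In this case $C[\Gamma]$ is the joint cumulant of the $r$ products along the cycles.

Next, let the edge $a$ of $\Gamma$ start at $i$, and let $k$ be an index not in $\Gamma$. Let $\Gamma^k$ be the graph in which $a$ starts at $k$ instead. For an edge $b$ ending at $i$, let $\Gamma^k_b$ be the graph in which, moreover, $b$ ends at $k$. Then
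$$C[\Gamma]=\sum_bC[\Gamma_b^k]+N(\lambda_i-\lambda_k)\,C[\Gamma^k,B_{ik}].\tag{5}$$
Indeed, let $\partial$ be the complexified derivative along $U\mapsto Ue^{tE_{ki}}$, where $E_{ki}$ is a matrix unit. It has zero Haar integral, and
$$\partial M_{pq}=M_{pk}\delta_{qi}-\delta_{pk}M_{iq},\qquad\partial\,\mathrm{tr}(\Lambda B)=(\lambda_i-\lambda_k)B_{ik}.$$
Apply it to $\exp(N\mathrm{tr}(\Lambda B)+\sum_bs_bX_b)$, where the $X_b$ are the edges of $\Gamma^k$. Integrate, divide by the integral of this exponential, and take the coefficient of $s_1\cdots s_n$. This gives (5).

Put $v(i)=C[\Gamma]$ and $v(k)=\sum_bC[\Gamma^k_b]$, and denote by $v[\cdots]$ divided differences with respect to the eigenvalues. Eq. (5) says $v[i,k]=NC[\Gamma^k,B_{ik}]$. In the last graph $k$ has a single incoming edge. Applying (5) repeatedly at the newest vertex therefore gives, for distinct new indices,
$$v[i,k_1,\dots,k_L]=N^L\,C[\Gamma^{k_L},B_{ik_1},B_{k_1k_2},\dots,B_{k_{L-1}k_L}].\tag{6}$$
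The graph on the right is $\Gamma$ with the edge $a$ subdivided $L$ times.

**The spectrum.** Let $\mu$ be the free convolution of the spectral measure of $H_0$ with the semicircle law. Its Stieltjes transform satisfies $m(z)=\langle R(z)\rangle$, with $R=(H_0-\omega)^{-1}$ and $\omega=z+m$. Since $\langle|R|^2\rangle=\mathrm{Im}\,m/\mathrm{Im}\,\omega<1$, condition (1) keeps $\omega$ at distance at least $c_0$ from $\mathcal I$. Hence, for bounded spectral parameters,
$$\|R\|\le C,\quad c|\mathrm{Im}\,z|\le|\mathrm{Im}\,m|\le1,\quad|1-\langle R^2\rangle|\ge c|\mathrm{Im}\,z|,\quad|\langle|R(z_1)|^2R(z_2)\rangle|\ge c.\tag{7}$$
The last bound holds because the eigenvalues of $R$ have modulus at least $c$ and lie in a sector of angle at most $\pi-c$.

By [19], the density of $\mu$ at $x$ is $v/\pi$, where $\omega(x+i0)=a+iv$. Here $v>0$ exactly when $\langle(H_0-a)^{-2}\rangle>1$, and then $\langle|R|^2\rangle=1$. By (1) and monotonicity outside $\mathcal I$, these $a$ form an interval. With $T=\langle|R|^2R\rangle$, differentiation gives
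$$dx/da=2|T|^2/\langle|R|^4\rangle\asymp1,\qquad d(v^2)/da=2\,\mathrm{Re}\,T/\langle|R|^4\rangle.$$
Within distance $c_0/2$ of $\mathcal I$ we have $v\ge c_0/2$, and farther away $|\mathrm{Re}\,T|\ge c$. So $\mu$ lives on one interval $\Sigma$ of length $\asymp1$, with density $\asymp\mathrm{dist}(x,\partial\Sigma)^{1/2}$. In particular, for $z=x+i\eta$ with $x\in\Sigma$ and $0<\eta\le1$,
$$\ell(z):=\mathrm{Im}\,z\ \mathrm{Im}\,m(z)\asymp\eta\,(\eta+\mathrm{dist}(x,\partial\Sigma))^{1/2}.$$

We import one random matrix theorem, eigenvalue rigidity, from [20] (bulk and absence of outliers) and [21, Corollaries 2.7 and 2.9] (edges). For bounded $H_0$, bounded $R$ and a density as above, the $i/N$-quantiles $\gamma_i$ of $\mu$ satisfy
$$\lambda_i-\gamma_i\prec N^{-2/3}\min(i,N+1-i)^{-1/3}.\tag{8}$$
Thus every interval $I$ contains $N\mu(I)+O_\prec(1)$ eigenvalues.

**Observables between two energy windows.** The next estimate uses the characteristic flow [22,23] and the idea, from [9,11], of subtracting a suitable scalar from the observable.

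**Lemma 1.** *Fix $\delta>0$. Let $z_1,z_2$ be bounded, in the upper half plane, with $\ell_a:=\ell(z_a)\ge N^{-1+\delta}$. Then $\langle G(z_a)\rangle-m(z_a)\prec(N\,\mathrm{Im}\,z_a)^{-1}$. Moreover, for $\|A\|\le1$,*
$$\|\mathbf 1_{I_1}(H)\,A\,\mathbf 1_{I_2}(H)\|\prec\max(\ell_1,\ell_2)^{1/2},\tag{9}$$
*simultaneously for all disjoint sets $I_a\subset\{x:|x-\mathrm{Re}\,z_a|\le\mathrm{Im}\,z_a\}$.*

*Proof.* Let $W_s$, $0\le s\le1$, be a hermitian Brownian motion with $W_1=W$, so that $dW\,X\,dW=\langle X\rangle ds$. Set
$$z_a(s)=z_a+(1-s)m(z_a),\qquad G_a=(H_0+W_s-z_a(s))^{-1},\qquad\Delta_a=\langle G_a\rangle-m(z_a).$$
Then $G_a(0)=R(z_a)$ and $dG_a=-G_a\,dW\,G_a+\Delta_aG_a^2ds$. We use the notation
$$\rho_a=\mathrm{Im}\,m(z_a),\quad\eta_a=\mathrm{Im}\,z_a(s),\quad u_a=\frac{\eta_a}{\rho_a},\quad h=\frac1{u_1}+\frac1{u_2},\quad\epsilon_a=\frac{N^{\delta/2}}{N\eta_a\rho_a}\le\epsilon:=N^{-\delta/2}.$$
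We have $\dot u_a=-1$ and $N^{-1}\le u_a\le C$, so $\int_0^1h\,ds\le C\log N$. Transposing all matrices if necessary, we assume $u_1\ge u_2$.

We use the following remark twice. Suppose that $x(0)=0$ and, up to a stopping time, $dx=d\mathfrak m+(\alpha x+b)ds$, where $\mathfrak m$ is a continuous martingale and
$$\mathrm{Re}\,\alpha\le\epsilon h,\qquad|\alpha|\le Ch,\qquad|b|\le Ch\phi,\qquad d[\mathfrak m]\le Ch\phi^2ds.\tag{10}$$
If $\phi$ is deterministic and non-decreasing with $|\log\phi|\le C\log N$, then $\sup_s|x|/\phi\prec1$ up to that time. Indeed $\mathfrak m\prec\phi$, by the exponential martingale inequality on each dyadic range of $\phi$, and Gronwall's lemma applies to $x-\mathfrak m$.

*(a) One resolvent.* Stop when $|\Delta_a|=\rho_a\epsilon_a$ for some $a$. Until then
$$\langle|G_a|^2\rangle\le(1+\epsilon)/u_a,\qquad\|\Delta_aG_a\|\le\epsilon_a/u_a.$$
The process $x=\eta_a\Delta_a$ satisfies (10) with $\alpha=\langle G_a^2\rangle-1/u_a$, $b=0$ and $\phi=1/N$. So $\Delta_a\prec1/(N\eta_a)$, and with high probability we never stop. This proves the first claim. We keep this stopping time in force.

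*(b) The matrix $Z$.* Put $\hat G_a=\sqrt{u_a}\,G_a$ and $\ell=\min(\ell_1,\ell_2)$. In normalized Schatten norms, $\|\hat G_a\|_2^2\le2$ and $\|\hat G_a\|^2\le1/\ell$. Define a scalar process $\zeta$ by
$$\dot\zeta=\langle G_1(A-\zeta)G_2\rangle,\qquad\langle|R(z_1)|^2(A-\zeta(0))R(z_2)\rangle=0.$$
By (7), $|\zeta(0)|\le C$. For $Z=\hat G_1(A-\zeta)\hat G_2$, the term in $\dot\zeta$ cancels the cross variation of $G_1$ and $G_2$, so
$$dZ=-G_1\,dW\,Z-Z\,dW\,G_2+\big(\Delta_1G_1Z+\Delta_2ZG_2-\tfrac h2Z\big)ds.$$

Apply Itô's formula to $S_p=\langle(Z^\dagger Z)^p\rangle$. In each second order term, two increments $dW$ cut the trace into two traces. The terms in which they enclose just $G_1^\dagger G_1$ or $G_2G_2^\dagger$ add up to at most $p(1+\epsilon)hS_p$, which the damping $-phS_p$ cancels up to $p\epsilon hS_p$. Hence
$$dS_p\le d\mathfrak m_p+Ch\Big(\epsilon S_p+\sum|\langle T_1\rangle\langle T_2\rangle|\Big)ds,\qquad d[\mathfrak m_p]\le\frac{ChS_{2p}}{N^2\ell}ds\le Ch\epsilon S_p^2ds,\tag{11}$$
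where we used $S_{2p}\le NS_p^2$. The products $T_1,T_2$ together contain $2p$ factors $Z$ and two factors $\hat G$, up to adjoints. Each contains at least one $Z$. Each has at least two factors, because two increments enclosing a lone $Z$ would come from the same $dZ$.

*(c) The case $p=1$.* Stop also when $S_1=S_1(0)+1$. The sum in (11) is at most $C|\langle\hat G_1^\dagger Z\rangle|$. Let $Z'=\hat G_1^\dagger(A-\zeta)\hat G_2$, which is $Z$ times a unitary, and consider
$$x=u_1\langle G_1^\dagger Z\rangle=\frac{\langle Z\rangle-\langle Z'\rangle}{2i\rho_1}.$$
Then $x(0)=0$ and $dx=-\langle T\,dW\rangle+(\alpha x+b)ds$, with $\alpha=\langle G_1^\dagger G_2\rangle-h/2$ and
$$T=\frac{ZG_1-Z'G_1^\dagger}{2i\rho_1}+u_1G_2G_1^\dagger Z,\qquad b=\frac{\Delta_1\langle G_1Z\rangle-\bar\Delta_1\langle G_1^\dagger Z'\rangle}{2i\rho_1}+\Delta_2u_1\langle G_1^\dagger ZG_2\rangle.$$
By Cauchy–Schwarz and $\|G_a\|\le1/\eta_a$,
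$$|\langle G_1^\dagger G_2\rangle|\le(1+\epsilon)\frac h2,\quad|b|\le C\sqrt{u_1}\Big(\frac{\epsilon_1}{u_1}+\frac{\epsilon_2}{u_2}\Big),\quad\frac{\|T\|_2^2}{N^2}\le Cu_1\Big(\frac{\epsilon_1^2}{u_1}+\frac{\epsilon_1\epsilon_2}{u_2}\Big).$$
So (10) holds with $\phi=\sqrt{u_1}\max(\epsilon_1,\epsilon_2)$, which is increasing because $u_1\ge u_2$. Thus $\langle\hat G_1^\dagger Z\rangle\prec\epsilon$. By (11), with high probability the new stopping time is not reached, and $S_1\le C$ throughout.

*(d) The case $p\ge2$.* For $k\ge2$ put $|Y|_k=\ell^{1/2-1/k}\|Y\|_k$, and let $X=|Z|_{2p}^{2p}=\ell^{p-1}S_p$. We have $|\hat G_a|_k\le C$ and $|Z|_2\le C$. By Hölder's inequality, the normalized trace of $k$ factors is at most $\ell^{1-k/2}$ times the product of their norms $|\cdot|_k$.

Both $T_1$ and $T_2$ have between $2$ and $2p$ factors, and one has fewer than $2p$. Interpolating $|Z|_k$ between $k=2$ and $k=2p$, we get $\ell^{p-1}|\langle T_1\rangle\langle T_2\rangle|\le C(1+X)^{1-\theta}$ for some $\theta=\theta(p)>0$. For any $\varepsilon>0$, (11) now gives
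$$d\log(N^\varepsilon+X)\le d\mathfrak m+Ch(\epsilon+N^{-\varepsilon\theta})ds,\qquad d[\mathfrak m]\le Ch\epsilon\,ds.$$
Since $X(0)\le C$, it follows that $X\prec1$. As $\|Z\|^{2p}\le NS_p$ and $p$ is arbitrary, $\|Z\|\prec\ell^{-1/2}$.

At $s=1$ we have $|\hat G_a|^2\ge1/(2\ell_a)$ on the spectral subspace of $I_a$. The scalar $\zeta$ drops out because $I_1\cap I_2=\emptyset$. So the left side of (9) is at most $2\sqrt{\ell_1\ell_2}\,\|Z\|$. $\square$

Take $\mathrm{Re}\,z_1=\gamma_i$, $\mathrm{Re}\,z_2=\gamma_j$ and $\ell_a=N^{-1+\delta}$. Then (8) and (9) give the usual ETH bound
$$M_{ij}\prec N^{-1/2}\qquad(i\ne j).\tag{12}$$

**From entries to traces.** Fix $L$ and $\delta$, and let $N^{-2/3+\delta}\le\eta\le N^{-\delta}$. Changing $\eta$ by a bounded factor, divide $\Sigma$ into cells of length $\eta$. Cells $I_1,\dots,I_n$ are *admissible* for $x\in\mathbb R^n$ if they are distinct, contain no $x_b$, and $\mathrm{dist}(x_a,I_a)\le10n\eta$. By (8), such cells exist with high probability for every $x=(\lambda_{i_1},\dots,\lambda_{i_n})$. Let $e_a$ be the center of $I_a$, and set
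$$K_a=N\mu(I_a)\asymp N\ell(e_a+i\eta)\ge cN\eta^{3/2}.$$

Fix a smooth $\varphi\ge0$ supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. With $\varphi_l(t)=t^l\varphi(t)$, define weights
$$w_a(\lambda)=\frac1{K_a}\sum_{l,l'=0}^{L-1}\varphi_l\Big(\frac{\lambda-e_a}\eta\Big)(\mathsf G_a^{-1})_{ll'}\Big(\frac{x_a-e_a}\eta\Big)^{l'},\qquad(\mathsf G_a)_{ll'}=\frac1{K_a}\mathrm{tr}\,\varphi_{l+l'}\Big(\frac{H-e_a}\eta\Big).\tag{13}$$
By (8), $\mathsf G_a$ differs by $O_\prec(1/K_a)$ from the deterministic matrix obtained by replacing the eigenvalue counting measure with $N\mu$. That matrix is uniformly positive definite. So, with high probability,
$$|w_a|\le C/K_a,\qquad\sum_k|w_a(\lambda_k)|\le C,\qquad\sum_kw_a(\lambda_k)P(\lambda_k)=P(x_a)\quad\text{if }\deg P<L.$$
For a cycle $c=(a,\sigma(a),\dots)$ of $\sigma$, put
$$Y_c=\mathrm{tr}\big(w_a(H)A_a\,w_{\sigma(a)}(H)A_{\sigma(a)}\cdots\big),\qquad T_\sigma=C^\Lambda_{\#\sigma}[Y_c:c\in\sigma].$$

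**Lemma 2.** *Let $\eta=N^{-\delta}$ with $0<\delta\le1/3$. For all $n$ and $D$ there is $L$ such that, for all graphs with $n$ edges and all cells admissible for $x=(\lambda_{i_1},\dots,\lambda_{i_n})$,*
$$C[\Gamma]=\sum_{\sigma\text{ compatible}}T_\sigma+O_\prec(N^{-D}).\tag{14}$$

*Proof.* First let $\eta$ be anywhere in the range above. Take the function $v$ of (6) for the first edge. Let $P$ be the polynomial of degree less than $L$ interpolating $v$ at $i_1$ and at $L-1$ indices in $I_1$. Newton's formula and (6) bound $v(k)-P(\lambda_k)$ for all $\lambda_k\in I_1$. Since the weights reproduce $P$, we may replace $C[\Gamma]=v(i_1)$ by $\sum_kw_1(\lambda_k)v(k)$, with an error of order $(N\eta)^L$ times a cumulant with $n+L$ edges.

Repeat this for the edges $2,\dots,n$. At step $a$, the edge $a$ and one edge $b$ still ending at $i_a$ are moved to a new vertex $k_a$, and we record $\sigma(b)=a$. Every compatible $\sigma$ arises exactly once. The final vertices are distinct, so the remark after (4) turns the weighted sum over $k_1,\dots,k_n$ into $T_\sigma$. Therefore, with high probability,
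$$\Big|C[\Gamma]-\sum_\sigma T_\sigma\Big|\le C(N\eta)^L\max|C[\Gamma^+]|,\tag{15}$$
where $\Gamma^+$ has $n+L$ edges and $\bar r(\Gamma^+)\le\bar r(\Gamma)$.

Now fix $r$ and a finite set of labels containing $H_0$. Let $s_n$ be the maximum of $N^n|C[\Gamma]|$ over graphs with $n$ edges and $\bar r(\Gamma)\le r$. Consider the statement
$$s_n\prec N^{r+\alpha n}\quad\text{for every }n.\tag{16}$$
It holds for $\alpha=1/2$ by (12), since at most $r$ entries are diagonal.

Suppose it holds for some $0<\alpha\le1/2$, and take $\eta=N^{-\alpha-\delta'}$ with $0<\delta'\le1/12$. For $a\neq b$, Lemma 1 gives
$$\big\||w_a(H)|^{1/2}A\,|w_b(H)|^{1/2}\big\|\prec N^{-1}\eta^{-3/4}.$$
Hence $Y_c\prec N(N^{-1}\eta^{-3/4})^{|c|}$. This also holds for $|c|=1$, where $|Y_c|\le C$. By (15),
$$s_n\prec N^{r+\frac34(\alpha+\delta')n}+N^{r+\alpha n-\delta'L}.$$
Taking $\delta'$ small and then $L$ large proves (16) for $3\alpha/4$. By iteration, $s_n\prec N^r$ for every $n$. Since $\bar r(\Gamma)\le n$, the right side of (15) is therefore $O_\prec(\eta^L)$, which gives (14). $\square$

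**Words.** For a quantity $X$ built from words with $|\mathrm{Im}\,z_a|\ge y$, write $X\preceq N^\theta$ if for all $p,\varepsilon$ there is $C$ with $\|X\|_{L^p}\le CN^{\theta+\varepsilon}y^{-C}$. For the trace of a word, the trivial bound and Gaussian concentration give
$$X\preceq N,\qquad\mathring X:=X-\mathbb EX\preceq1.\tag{17}$$
Also $\langle G\rangle-m\preceq N^{-1}$, by Lemma 1 for $y\ge N^{-1/4}$ and trivially for smaller $y$.

A *combination* is an integral against a deterministic complex measure of total variation $\preceq1$, over words with $|\mathrm{Im}\,z_a|\ge y/C$. For example, $G(z)G(z')$ is a combination of single resolvents. This follows from the resolvent identity if $|z-z'|\ge y/4$, and from Cauchy's formula otherwise.

Smooth functions reduce to resolvents. Let $f$ have bounded support and $\|f^{(k)}\|_\infty\le C_k\tau^{-k}$ for all $k$, where $\tau$ is a negative power of $N$. The Helffer–Sjöstrand formula, with an almost analytic extension of high order, gives for any $D$
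$$f(H)=\int_{\tau^2\le|\mathrm{Im}\,z|\le\tau}G(z)\,\nu(dz)+O(N^{-D})\tag{18}$$
in operator norm, with $\nu$ deterministic and of bounded total variation.

By (13), (17) and (18), $|T_\sigma|\le N^{1-n+\varepsilon}\eta^{-C}$ with probability $1-N^{-D}$, where the exponent $C$ depends on neither $L$ nor $\delta$. Choosing $\delta$ small and then $L$ large in Lemma 2, we obtain for every graph with $n$ edges
$$C[\Gamma]\prec N^{1-n}.\tag{19}$$

Define $\nabla\Phi$ by $d\Phi=\mathrm{tr}(\nabla\Phi\,dH)$. For a matrix valued function $\xi$, Gaussian integration by parts reads
$$\mathbb E[\mathcal D(\xi)\Phi]=\mathbb E\langle\xi\nabla\Phi\rangle,\qquad\mathcal D(\xi)=\mathrm{tr}(W\xi)-\frac1N\sum_{ij}\frac{\partial\xi_{ij}}{\partial H_{ij}}.\tag{20}$$

**Lemma 3.** *The trace $X$ of a word can be written as $X=\mathrm{const}+\mathcal D(\xi)+N^{-1}Q$. Here $\xi$ is a combination of words, and $Q$ is a combination of terms $\mathring V$ and $\mathring V\mathring V'$, with $V,V'$ traces of words.*

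*Proof.* Write $\equiv$ for equality modulo expressions of this form. Let $X=\mathrm{tr}(G_1A_1\cdots G_kA_k)$, with $G_a=G(z_a)$, and let $\xi_0=G_1A_1\cdots G_kA_kR_1$. From $WG_1=1-(R_1^{-1}+m_1)G_1$ we get
$$\begin{aligned}X={}&-\mathcal D(\xi_0)+\mathrm{tr}(A_1G_2\cdots A_kR_1)+(\langle G_1\rangle-m_1)\,\mathrm{tr}\,\xi_0\\&+\frac1N\sum_{j=2}^k\mathrm{tr}(G_1A_1\cdots G_j)\,\mathrm{tr}(G_jA_j\cdots A_kR_1).\end{aligned}\tag{21}$$
After reducing the product $G_jG_1$, all traces in the sum have fewer than $k$ resolvents. Expand each product of two traces around the two means. This shows that $X$ is equivalent to $\mathbb E\langle\xi_0\rangle\,\mathrm{tr}\,G_1$ plus a combination of traces with fewer resolvents.

By induction it remains to treat $X=\mathrm{tr}\,G$, for which $X\equiv\mathbb E\langle GR\rangle X$. The expectation of (21) with $k=1$ and $A_1=R$ gives $\mathbb E\langle GR\rangle-\langle R^2\rangle\preceq N^{-1}$. So $(1-\langle R^2\rangle)X\equiv0$, and (7) concludes. $\square$

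**Dependence on the spectrum.** Let $d=\lceil N^\delta\rceil$ with $\delta$ small. Until the end of the proof of Proposition 2 we allow in $\preceq$ an extra factor $d^C$, whose exponent does not depend on $\delta$; the other constants may. If a quantity not involving $d$ obeys such a bound for all small $\delta$, it obeys it in the original sense.

Let $p_0,\dots,p_{d-1}$ be the orthonormal polynomials of $\mu$. Since $\mu$ is comparable to the semicircle law on $\Sigma$, expansion in Chebyshev polynomials and Markov's inequality give $|p_l^{(k)}|\le C_kd^{2k+2}$ within distance $d^{-2}$ of $\Sigma$. Cut off a primitive of $p_l$ smoothly on this scale, to obtain a real function $F_l$ with $F_l'=p_l$ within distance $d^{-2}/2$ of $\Sigma$. By (18), $F_l(H)$ and $F_l'(H)$ may be treated as combinations of resolvents, up to errors $O(N^{-D})$ which we omit. By (8),
$$\langle F_l'(H)F_{l'}'(H)\rangle=\delta_{ll'}+O_\prec(d^C/N).\tag{22}$$

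Let $\kappa=C_r^\Lambda[X_1,\dots,X_r]$ as in Proposition 2. Formula (2) makes sense for any hermitian matrix in place of $\Lambda$. It defines $\kappa$ as a smooth function of $H$, with bounded derivatives at fixed $N$, and invariant under conjugation. A derivative in a direction $E$ either acts on one $X_a$ or inserts a new argument $N\,\mathrm{tr}(EB)$ in the cumulant. In particular,
$$\langle F(H)\nabla\kappa\rangle=C^\Lambda_{r+1}[\mathrm{tr}(F(H)H_0),X_1,\dots,X_r]+\frac1N\sum_aC_r^\Lambda[X_1,\dots,\mathrm{tr}(F(H)\nabla X_a),\dots,X_r].\tag{23}$$

**Lemma 4.** *There are functions $\beta_l$ of $\Lambda$ such that, for every $D$,*
$$\Big\|\nabla\kappa-\sum_{l<d}\beta_lF_l'(H)\Big\|\preceq N^{-D},\qquad\sum_l|\beta_l|^2\le4\sum_l|\langle F_l'(H)\nabla\kappa\rangle|^2.$$

*Proof.* By invariance, $[H,\nabla\kappa(H)]=0$. So $\nabla\kappa(\Lambda)$ is diagonal, with entries $v(i)$. Differentiate this commutation relation at $\Lambda$ in the directions $E_{i_0i_1},\dots,E_{i_{L-1}i_L}$, with distinct indices, and take the entry $(i_0,i_L)$. The result is the recursion defining divided differences, whence
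$$v[i_0,\dots,i_L]=\partial_{E_{i_0i_1}}\cdots\partial_{E_{i_{L-1}i_L}}\partial_{E_{i_Li_0}}\kappa(\Lambda).$$

Let $n_0$ be the total number of resolvents in $X_1,\dots,X_r$. Consider a term in which $j$ of these derivatives insert entries of $B$, and the others act on resolvents. Expand the traces in the eigenbasis. We get $N^j$ times a sum of at most $C_LN^{n_0}$ cumulants, with coefficients at most $y^{-n_0-L-1}$. Their arguments are $j$ entries of $B$ and $r$ monomials, of total degree $n_0$, in entries of rotated observables.

In (4), every block must contain one of the latter $n_0$ entries, so there are at most $n_0$ blocks. By (19), each such cumulant is $\prec N^{n_0-(n_0+j)}=N^{-j}$. Thus
$$\max|v[i_0,\dots,i_L]|\prec N^{n_0}y^{-n_0-L-1},$$
with a power of $N$ that does not depend on $L$.

By Favard's theorem [24], a function on a finite subset of $\mathbb R$ whose divided differences of order $L$ are bounded by $\Theta$ has an extension whose $L$-th derivative is bounded by $C_L\Theta$. By Jackson's theorem, on a fixed interval this extension is within $C_L\Theta d^{-L}$ of a polynomial of degree less than $d$.

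Work on the high probability event that $F_l'(H)=p_l(H)$ and that the Gram matrix (22) is at least $1/2$. Let $\sum_l\beta_lF_l'(H)$ be the Hilbert–Schmidt projection of $\nabla\kappa$ on the span of the $F_l'(H)$. The second claim follows. The norm of the remainder is $\prec N^{n_0+1/2}y^{-n_0-L-1}d^{-L}$, and we take $L$ large. Off this event set $\beta=0$ and use $\|\nabla\kappa\|\le N^Cy^{-C}$. $\square$

**Proof of Proposition 2.** We show by induction on $q=0,\frac12,1,\dots$ that, for all $r\ge1$ and all traces of words,
$$C_r^\Lambda[X_1,\dots,X_r]\preceq N^{-\min(r-2,q)}.\tag{24}$$
For $q=0$ this follows from (17). Assume (24) for some $q$. By (23) and Lemma 4, the coefficients of the gradient of a cumulant of order $j\ge1$ satisfy
$$\beta_l\preceq N^{-\min(j-1,q)}.\tag{25}$$
We only need to consider $\kappa=C^\Lambda_r[X_1,\dots,X_r]$ with $r-2>q$, and to show that $\kappa\preceq N^{-q-1/2}$.

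*(a) Projecting out the linear statistics.* The covariance matrix of the variables $\mathrm{tr}\,F_l(H)$ is at least $d^{-C}$. To see this, let $F=\sum_lc_lF_l$ for a real unit vector $c$. By (20) and (22),
$$\mathrm{Cov}\big(\mathcal D(F'(H)),\mathrm{tr}\,F(H)\big)=\mathbb E\langle F'(H)^2\rangle\ge\tfrac12.$$
Two integrations by parts give $\mathbb E\,\mathcal D(F'(H))^2\le\|F'\|_\infty^2+\|F''\|_\infty^2\le d^C$. The claim follows by Cauchy–Schwarz.

Hence there are deterministic $c_l\preceq1$ such that $\tilde X=X_1-\sum_lc_l\,\mathrm{tr}\,F_l(H)$ is uncorrelated with every $\mathrm{tr}\,F_l(H)$. We have subtracted a function of $\Lambda$, so $\kappa=C_r^\Lambda[\tilde X,X_2,\dots,X_r]$. Write $\tilde X=\mathrm{const}+\mathcal D(\xi)+N^{-1}Q$ by Lemma 3. Taking the covariance with $\mathrm{tr}\,F_l(H)$ gives
$$\mathbb E\,\mathrm{tr}(\xi F_l'(H))=-\mathrm{Cov}(Q,\mathrm{tr}\,F_l(H))\preceq1.$$
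Together with (17), this yields
$$V_l:=\mathrm{tr}(\xi F_l'(H))\preceq1,\tag{26}$$
which gains a factor $N$ over the trivial bound.

For $J\subset\{2,\dots,r\}$, let $X_J$ be the corresponding list of traces, $J^c$ the complement in $\{2,\dots,r\}$, and $\kappa_J=C^\Lambda[X_J]$. Put $\theta_J=\min((|J|-1)_+,q)$. If $V$ is a centered trace or one of the $V_l$, then
$$C^\Lambda[V,X_J]\preceq N^{-\theta_J},\qquad\theta_J+\theta_{J^c}\ge\min(r-3,q).\tag{27}$$
The first bound is (24) for $J\neq\emptyset$, and (17) or (26) for $J=\emptyset$. By (25), the coefficients of $\nabla\kappa_J$ are also $\preceq N^{-\theta_J}$ for $J\ne\emptyset$.

*(b) Integration by parts.* We use a recursive moment estimate, in the spirit of [25]. Let
$$P=\partial_{s_2}\cdots\partial_{s_r}\frac{e^{\sum_as_aX_a}}{\mathbb E_\Lambda e^{\sum_as_aX_a}}\bigg|_{s=0},\qquad\psi=\bar\kappa|\kappa|^{2p-2},$$
with $a$ running from $2$ to $r$. Then $\mathbb E_\Lambda[VP]=C_r^\Lambda[V,X_2,\dots,X_r]$ for any $V$. By (20),
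$$\mathbb E|\kappa|^{2p}=\mathbb E[\tilde XP\psi]=\frac1N\,\mathbb E\Big[\psi\,\mathbb E_\Lambda[QP]+\psi\,\mathbb E_\Lambda[\mathrm{tr}(\xi\nabla P)]+\mathbb E_\Lambda[P\,\mathrm{tr}(\xi\nabla\psi)]\Big].\tag{28}$$

For the first term, (4) gives
$$\mathbb E_\Lambda[\mathring V\mathring V'P]=C^\Lambda_{r+1}[V,V',X_2,\dots,X_r]+\sum_JC^\Lambda[\mathring V,X_J]\,C^\Lambda[\mathring V',X_{J^c}].$$
The linear terms of $Q$ are covered directly by (24). So $\mathbb E_\Lambda[QP]\preceq N^{-\min(r-3,q)}$, by (24) and (27).

For the second term, differentiating the definition of $P$ gives
$$\mathbb E_\Lambda[\mathrm{tr}(\xi\nabla P)]=\sum_{a=2}^rC^\Lambda_{r-1}[\mathrm{tr}(\xi\nabla X_a),X_{\{a\}^c}]-\sum_{J\ne\emptyset}C^\Lambda[\mathrm{tr}(\xi\nabla\kappa_J),X_{J^c}].$$
The first sum is $\preceq N^{-\min(r-3,q)}$ by (24). In the second, Lemma 4 replaces $\mathrm{tr}(\xi\nabla\kappa_J)$ by $\sum_l\beta_lV_l$. The $\beta_l$ are functions of $\Lambda$ and come out of the cumulant. So (25) and (27) give the same bound.

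For the third term, Lemma 4 applied to $\kappa$ bounds it by $C|\kappa|^{2p-2}$ times
$$\sum_l|\beta_l|\,\big|C_r^\Lambda[V_l,X_2,\dots,X_r]\big|\preceq N^{-2q},$$
up to a negligible remainder.

Thus (28) is at most $\mathbb E[\mathcal E_1|\kappa|^{2p-1}]+\mathbb E[\mathcal E_2|\kappa|^{2p-2}]$, with $\mathcal E_1\preceq N^{-\min(r-2,q+1)}$ and $\mathcal E_2\preceq N^{-2q-1}$. Since $r-2\ge q+\frac12$, Hölder's inequality gives $\kappa\preceq N^{-q-1/2}$. This completes the induction, and $q\ge r-2$ gives the first bound of the proposition.

With $q\ge r-1$, Lemma 4 and (25) give $\|\nabla\kappa\|\preceq N^{1-r}$. The second bound follows from the Gaussian Poincaré inequality $\|\kappa-\mathbb E\kappa\|_{L^p}\le C_p\|\langle|\nabla\kappa|^2\rangle^{1/2}\|_{L^p}$.

**Proof of Proposition 1.** Fix $\varepsilon$, $k$ and $D$, and let $\eta=N^{-\delta}$. For given cells and $r=\#\sigma$, Eq. (13) shows that $N^{n+r-2}T_\sigma$ is a polynomial in the variables $(x_a-e_a)/\eta$. Its coefficients are finite sums of products of three kinds of factors:

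- the deterministic numbers $N/K_a\le C\eta^{-3/2}$;
- entries of $\mathsf G_a^{-1}$, which are bounded, and deterministic up to $O_\prec(N^{-1}\eta^{-3/2})$;
- $N^{r-2}$ times a conditional cumulant of $r$ traces, built from the $A_a$ and the functions $\varphi_l((H-e_a)/\eta)$.

By (18) and Proposition 2, the last factor has expectation at most $N^{\varepsilon/2}\eta^{-C}$. With probability $1-N^{-D-1}$ it is within $N^{-1+\varepsilon/2}\eta^{-C}$ of this expectation, for all cells simultaneously. Replacing the random factors by their deterministic approximations defines a deterministic polynomial in $x$.

Take a smooth partition of unity $(\psi_{\mathcal Q})$ on the $\eta$-neighborhood of $\Sigma^n$, subordinate to cubes $\mathcal Q$ of side $2\eta$ with bounded overlap, and with $\|\psi_{\mathcal Q}\|_{C^k}\le C\eta^{-k}$. For each $\mathcal Q$ choose cells admissible for all $x\in\mathcal Q$, and call $g_\sigma^{\mathcal Q}$ the corresponding deterministic polynomial. Set $g_\sigma=\sum_{\mathcal Q}\psi_{\mathcal Q}g_\sigma^{\mathcal Q}$. Then $\|g_\sigma\|_{C^k}\le C'N^{\varepsilon/2}\eta^{-C-k}$.

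Average (14) over $\mathcal Q$ with the weights $\psi_{\mathcal Q}(\lambda_{i_1},\dots,\lambda_{i_n})$. We obtain (3) with errors $C'N^{-1+\varepsilon/2}\eta^{-C}$ in the brackets, provided the remainder in (14) is below $N^{-2n}$. The exponent $C$ depends on neither $\delta$ nor $L$. So we first choose $\delta$ with $(C+k)\delta<\varepsilon/2$, and then $L$ by Lemma 2.

For large $N$ we now have $\|g_\sigma\|_{C^k}\le N^\varepsilon$, and errors at most $N^{-1+\varepsilon}$ with probability $1-N^{-D}$. Letting $\varepsilon\to0$ and $k,D\to\infty$ slowly with $N$ gives a single family $g_\sigma$. Finally, if the entries form $r$ cycles without common indices, every compatible $\sigma$ has at least $r$ cycles.

**Proof of Proposition 3.** Fix a real $\vartheta$, and let $t_{ab}=2\,\mathrm{Re}(e^{i\vartheta}\sqrt NH_{ab})$. With $K=\lfloor N/4\rfloor$, consider
$$X=N^{-1/2}\sum_{k=1}^K(t_{4k-3,4k-2}-t_{4k-1,4k}).$$
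Then $X=\mathrm{tr}(HA)=\sum_i\lambda_iM_{ii}$ for a hermitian $A$ of norm one. Since $\|H\|\prec1$, summing the hypothesis over the indices gives $C_b^\Lambda[X,\dots,X]\prec N^{2-b}$ for every $b$.

Conjugation by a permutation preserves $\Lambda$ and the law of $H$, hence also the conditional law of $H$. Exchanging the two pairs in one summand of $X$ changes the sign of that summand only. So the odd conditional cumulants of $X$ vanish, and the summands are conditionally uncorrelated. It follows that $C_2^\Lambda[X,X]$ is $K/N$ times the conditional expectation of the average of $(t_{ab}-t_{cd})^2$ over distinct $a,b,c,d$. The average of $t_{ab}^2$ is a constant plus $O_\prec(N^{-1})$, and that of $t_{ab}t_{cd}$ is $O_\prec(N^{-2})$. So $C_2^\Lambda[X,X]$ is a constant plus $O_\prec(N^{-1})$.

The law of total cumulance [26] states that
$$C_n[X,\dots,X]=\sum_\pi C_{|\pi|}\big[C^\Lambda_{|b|}[X,\dots,X]:b\in\pi\big],$$
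where $\pi$ runs over the partitions of $\{1,\dots,n\}$. Let $n\ge4$ be even. A block with $|b|\ge4$ contributes $O_\prec(N^{2-|b|})=O_\prec(N^{-|b|/2})$. A block of size two is not the only block, so it may be centered, and it obeys the same bound. Hence $C_n[X,\dots,X]\prec N^{-n/2}$.

By independence, this cumulant equals $2KN^{-n/2}C_n[t_{12},\dots,t_{12}]$. All even cumulants of $t_{12}$ of order at least four therefore vanish, and the difference of two independent copies of $t_{12}$ is Gaussian. By Cramér's theorem $t_{12}$ is Gaussian. Since $\vartheta$ is arbitrary, so is $\chi$. $\blacksquare$

We close with what has not been proved here.

- The bounds carry a factor $N^\varepsilon$. We have no closed formula for the $g_\sigma$, and we have not shown that they converge when the joint moments of $H_0$ and the $A_a$ do.
- The cumulants are conditional on the spectrum. Without conditioning, the fluctuations of the $\lambda_i$ enter through the arguments of $g_\sigma$, and we make no claim about (iv).
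- Condition (1) excludes gaps and cusps in the density of states. We have not treated the orthogonal class, or perturbations whose strength tends to zero with $N$.

## References

[1] D. Bernard, L. Hruza, *Structured random matrices and cyclic cumulants: A free probability approach*, Random Matrices Theory Appl. 13 (2024).

[2] D. Bernard, L. Hruza, *Addition to "Structured random matrices and cyclic cumulants: A free probability approach"*, arXiv:2505.21376.

[3] B. Collins, J. Mingo, P. Śniady, R. Speicher, *Second order freeness and fluctuations of random matrices III*, Doc. Math. 12 (2007).

[4] L. Foini, J. Kurchan, *Eigenstate thermalization hypothesis and out of time order correlators*, Phys. Rev. E 99 (2019).

[5] S. Pappalardi, L. Foini, J. Kurchan, *Eigenstate thermalization hypothesis and free probability*, Phys. Rev. Lett. 129 (2022).

[6] E. Vallini, L. Foini, S. Pappalardi, *Refinements of the eigenstate thermalization hypothesis under local rotational invariance via free probability*, arXiv:2511.23217.

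[7] A. I. Abdalla, G. Di Ubaldo, E. Tabor, *The multi-trace eigenstate thermalization hypothesis*, arXiv:2611.00197.

[8] J. M. Deutsch, *Quantum statistical mechanics in a closed system*, Phys. Rev. A 43 (1991).

[9] G. Cipolloni, L. Erdős, D. Schröder, *Eigenstate thermalization hypothesis for Wigner matrices*, Comm. Math. Phys. 388 (2021).

[10] L. Benigni, G. Cipolloni, *Fluctuations of eigenvector overlaps and the Berry conjecture for Wigner matrices*, arXiv:2212.10694.

[11] G. Cipolloni, L. Erdős, J. Henheik, O. Kolupaiev, *Gaussian fluctuations in the equipartition principle for Wigner matrices*, arXiv:2301.05181.

[12] G. Cipolloni, L. Erdős, J. Henheik, *On a Rosenzweig-Porter-type model*, arXiv:2607.02446.

[13] L. Erdős, J. Henheik, V. Riabov, *Anomalous rate of eigenstate thermalisation at singularities of the density of states*, arXiv:2607.03546.

[14] B. Collins, A. Guionnet, E. Maurel-Segala, *Asymptotics of unitary and orthogonal matrix integrals*, Adv. Math. 222 (2009).

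[15] A. Guionnet, J. Novak, *Asymptotics of unitary multimatrix models: the Schwinger–Dyson lattice and topological recursion*, J. Funct. Anal. 268 (2015).

[16] T. Buc-d'Alché, *Topological expansion of unitary integrals and maps*, arXiv:2304.12785.

[17] J. O. Lee, K. Schnelli, B. Stetler, H.-T. Yau, *Bulk universality for deformed Wigner matrices*, Ann. Probab. 44 (2016).

[18] V. P. Leonov, A. N. Shiryaev, *On a method of calculation of semi-invariants*, Theory Probab. Appl. 4 (1959).

[19] P. Biane, *On the free convolution with a semi-circular distribution*, Indiana Univ. Math. J. 46 (1997).

[20] L. Erdős, T. Krüger, D. Schröder, *Random matrices with slow correlation decay*, Forum Math. Sigma 7 (2019).

[21] J. Alt, L. Erdős, T. Krüger, D. Schröder, *Correlated random matrices: band rigidity and edge universality*, Ann. Probab. 48 (2020), arXiv:1804.07744.

[22] P. von Soosten, S. Warzel, *Non-ergodic delocalization in the Rosenzweig–Porter model*, Lett. Math. Phys. 109 (2019).

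[23] J. Huang, B. Landon, *Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general β and potentials*, Probab. Theory Related Fields 175 (2019).

[24] J. Favard, *Sur l'interpolation*, J. Math. Pures Appl. 19 (1940).

[25] J. O. Lee, K. Schnelli, *Local law and Tracy–Widom limit for sparse random matrices*, Probab. Theory Related Fields 171 (2018).

[26] D. Brillinger, *The calculation of cumulants via conditioning*, Ann. Inst. Statist. Math. 21 (1969).
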